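\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{infopt}{Optimization}
\newtheorem*{infdisc}{Discounting}
\newtheorem*{infrate}{Learning rate}

\newcommand{\clamp}[1]{\left\llbracket#1\right\rrbracket}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\proofapp}[1]{\textit{(Proof in Appendix~\ref{#1}.)}}

\begin{document}

\title{Greedy Value-Ramp learns optimal policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that one-step temporal difference learning can optimize without non-greedy actions, without averaging, and without the Markov property. On every episodic task that restarts after each trial, the greedy Value-Ramp algorithm follows a best memoryless policy, except in a fraction of the trials that is exponentially small in the ramp height. If the outcome of a trial is never certain, the same holds for teams of independent agents, and greedy Q-learning with learning rate one is optimal with frequency one. The Value-Ramp guarantee fails for every smaller constant learning rate.
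\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The convergence theorem for Q-learning \citep{watkins} assumes that the agent observes the true state, keeps trying all actions, and gradually lowers its learning rate. There are good reasons for these assumptions. When different states look alike, bootstrapping can settle on poor policies \citep{singh,lu}, and with linear features even on the worst policy \citep{gopalan}. A greedy agent with a constant learning rate drops an action after a streak of bad luck, and so drifts towards the action with the best worst case \citep{sarin,denrell}. Agents that learn side by side can get stuck in an inferior equilibrium \citep{claus}.

The Value-Ramp algorithm of \citet{ramp} has no learning rate. In its greedy form, it takes an action $a$ of highest value at the current observation $o$, sees a reward $r$ and a successor $o'$, and overwrites one natural number:
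\begin{equation}\label{eq:rule}
V(o,a):=\clamp{\max(V[o'],r)-K}.
\end{equation}
Here $V[o']=\max_{a'}V(o',a')$, the step size $K\geq1$ is fixed, and $\clamp{x}=\max(x,0)$. Ameloot and Van den Bussche proved that this rule eventually avoids rewardless cycles on a class of fully observable tasks where reward can be obtained with certainty. They asked what it does on other nondeterministic tasks, what it does under partial observability, and how it relates to discounting.

Each value in~\eqref{eq:rule} reflects only the latest outcome, so the rule seems unable to compare probabilities. We prove that it compares them correctly. We consider tasks that consist of repeated trials of fixed length. A trial ends in reward or in failure, and the agent then returns to the start. Within a trial, the environment may depend on the history in an arbitrary way. Informally, the results are as follows.

\begin{infopt}[Theorem~\ref{theo:single} and Theorem~\ref{theo:team}]
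Let $q_*$ and $q_2$ be the smallest and second smallest failure probability of a deterministic memoryless policy, and let $L$ be the ramp height, measured in trials. From any initial values, greedy Value-Ramp uses a suboptimal policy with long-run frequency $O(L(q_*/q_2)^L)$. If every joint policy has some chance of success, the same bound holds for a team of agents with private observations who share only the reward. In both cases the optimum is global.
\end{infopt}

\begin{infdisc}[Theorem~\ref{theo:unbounded}]
Without the floor at zero, greedy Value-Ramp is discounted Q-learning with learning rate one, written on a logarithmic scale. If the outcome of a trial is never certain, this algorithm is optimal with frequency one. More precisely, a policy with failure probability $q$ is used in $T^{\log q/\log q_*}$ of the first $T$ trials, up to logarithmic factors.
\end{infdisc}

\begin{infrate}[Theorem~\ref{theo:rate}]
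Overwriting is essential. For every constant learning rate below one, there is a fully observable two-step task on which the frequency of optimal play tends to zero as the ramp grows.
\end{infrate}

The explanation is that values behave as tokens that slide backwards along the path of the agent. One token is at stake in each trial. Reward replaces it by a fresh token, and failure wears it down. In the long run the policy changes only when a token is worn out, so a policy with failure probability $q$ is kept for about $q^{-L}$ trials.

Keeping an option until it fails $L$ times in a row is an old idea, introduced for two-armed bandits by \citet{robbins}. With a central failure counter, one could apply it to whole policies. Our contribution is that the local rule~\eqref{eq:rule} already performs such a search. To our knowledge, no global optimality guarantee under arbitrary partial observability was known for a plain one-step temporal difference rule. The guarantees are asymptotic; see Remark~\ref{rem:speed}.

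\paragraph*{Outline}
Section~\ref{sec:alg} defines the tasks and the tokens. Section~\ref{sec:opt} treats single agents and teams. Section~\ref{sec:unbounded} removes the floor, and Section~\ref{sec:rate} lowers the learning rate. Section~\ref{sec:conclusion} lists open questions.

\section{Value-Ramp on episodic tasks}\label{sec:alg}

\subsection{Tasks formalized}

An \emph{episodic task} has a horizon $H\geq1$, a finite action set $A$ with $|A|\geq2$, and disjoint finite sets of observations $O_1,\ldots,O_H$, called \emph{layers}. The first layer is a singleton $\{o_1\}$. We write $O$ for the union of the layers. There is also a start observation $o_0\notin O$, whose only action leads to $o_1$.

A \emph{trial} begins at $o_0$ and produces a \emph{history} $\omega=(o_1,a_1,\ldots,o_H,a_H)$. For $h<H$, the observation $o_{h+1}\in O_{h+1}$ is drawn from a distribution that may depend on all of $(o_1,a_1,\ldots,o_h,a_h)$. The last action leads back to $o_0$. With probability $f(\omega)$ the trial \emph{fails} and this last transition has reward $0$. Otherwise the trial \emph{succeeds} and the reward is $M$. All other rewards are zero. Every trial uses the same distributions, with fresh randomness. We call the task \emph{noisy} if $0<f(\omega)<1$ for all $\omega$.

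A \emph{policy} is a function $\pi:O\to A$. Let $p(\omega)$ be the product of the observation probabilities along $\omega$. The \emph{histories of $\pi$} are those $\omega$ with $p(\omega)>0$ whose actions agree with $\pi$. An observation is \emph{reachable} under $\pi$ if one of them visits it. Policies with the same histories are \emph{equivalent}. Let $F(\pi)$ be the set of histories of $\pi$ with $f(\omega)>0$. The failure probability of $\pi$ is
\[
q(\pi)=\sum_{\omega\in F(\pi)}p(\omega)f(\omega).
\]
We write $q_*=\min_\pi q(\pi)$, and we call $\pi$ \emph{optimal} if $q(\pi)=q_*$. Note that $F(\pi)\subseteq F(\sigma)$ implies $q(\pi)\leq q(\sigma)$. On a noisy task it implies that $\pi$ and $\sigma$ are equivalent, because $p$ sums to one over the histories of each policy.

\begin{remark}[Generality]
Take any finite-horizon decision process, fully or partially observable, with finitely many observations and actions and with total return $G\in[0,1]$. Add the time step to the observations, put the two fixed observations $o_0,o_1$ in front, and let the trial succeed with probability $1/4+G/2$. This gives a noisy episodic task whose optimal policies maximize $\E G$ among deterministic memoryless policies. If the process is fully observable, they are optimal among all policies.
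\end{remark}

\subsection{Concrete algorithm}

Let $M$ and $K$ be positive integers. The initial values are arbitrary numbers in $\{0,\ldots,M\}$. An action $a$ is \emph{preferred} at $o$ if $V(o,a)=V[o]$. The agent always picks a preferred action, uniformly at random, and applies~\eqref{eq:rule} after every transition, including the transition back to $o_0$. This is Algorithm~2 of \citet{ramp} with $\epsilon=0$.

It is convenient to break ties in advance. Each $o\in O$ carries a \emph{pointer} $\pi(o)$, drawn uniformly from the preferred actions, initially and after every update at $o$. The agent follows the pointers. This does not change the distribution of the run. A trial visits an observation at most once, so it follows the policy $\pi$ formed by the pointers at its beginning. We say that the trial \emph{uses} $\pi$, and every policy equivalent to $\pi$. Given the past, it fails with probability $q(\pi)$.

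A \emph{configuration} consists of the pointers and the values on $O\times A$, between two trials. We can omit the value at $o_0$, because each trial overwrites it before reading it.

\subsection{Tokens}\label{sub:tokens}

We think of the $m=|O||A|$ table entries as holding one \emph{token} each. The token in entry $(o,\pi(o))$ is \emph{active}, and the other tokens at $o$ are \emph{parked}. The value that~\eqref{eq:rule} reads at $o'$ is overwritten in the very next step. So, values are moved and never duplicated. A trial with history $\omega$ has the following effect:
\begin{enumerate}
\item the active token of $o_1$ moves to $o_0$, and we say that it is \emph{at stake};
\item for each $h<H$, the active token of $o_{h+1}$ moves to the vacated entry at $o_h$;
\item on failure, the token at stake \emph{survives} and moves to the vacated entry at $o_H$; on success, it is destroyed and that entry gets a fresh token of value $\clamp{M-K}$.
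\end{enumerate}
Every move subtracts $K$, down to the floor at zero. Between two stakes, a token makes $H+1$ moves and is written into the table $H$ times. The fixed step from $o_0$ to $o_1$ ensures that the token at stake is determined before the trial. Hence, given the past, it survives with probability exactly $q(\pi)$.

\begin{remark}[Conservation]
For deterministic tasks, \citet{koenig} bounded the time to reach a goal by tracking the sum of all values. The token description refines that bookkeeping to individual values.
\end{remark}

We use three general observations.

\begin{lemma}\label{lem:parked}
For every observation $o$ and number $x$, the number of parked values at $o$ that exceed $x$ never increases. When a value $v$ is written at $o$, either the action just used is still preferred, or the number of parked values at $o$ that exceed $v$ strictly decreases.
\end{lemma}
\begin{proof}
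The new multiset of parked values is obtained from the old one by adding $v$ and removing a largest element.
\end{proof}

\begin{lemma}\label{lem:wait}
Let $\tau$ be a stopping time. Suppose that each of the first $\tau$ trials fails with the same conditional probability $q>0$, and that no token survives more than $j$ of these trials while at stake. Then $\E\tau\leq mq^{-j}/(1-q)$ if $q<1$, and $\tau\leq mj$ if $q=1$.
\end{lemma}
\begin{proof}
The case $q=1$ is immediate. For $q<1$ we adapt the gambling argument of \citet{li}. Give weight $q^{-i}$ to a token that has survived $i$ stakes. In one trial, the expected change of the total weight is
\[
q\cdot q^{-i-1}+(1-q)\cdot1-q^{-i}=1-q.
\]
Up to $\tau$, the total weight is at most $mq^{-j}$. Apply optional stopping at $\min(\tau,t)$ and let $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:impose}
Consider a modified run in which some random choices, selected on the basis of the past, get an imposed outcome whose true conditional probability is at least $\theta>0$. Let $\tau$ be a stopping time that is almost surely finite in the modified run, and let $Z$ count the imposed outcomes up to $\tau$. Let $\mathcal{G}$ be an event determined at $\tau$. The probability that the real run produces all imposed outcomes up to $\tau$, and satisfies $\mathcal{G}$, is at least $\E'[\theta^Z1_{\mathcal{G}}]$, where $\E'$ refers to the modified run. Without the condition $\mathcal{G}$, it is at least $\theta^{\E'Z}$.
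\end{lemma}
\begin{proof}
The real probability of a finite path of the modified run is at least $\theta^Z$ times its modified probability. Sum over the paths. The last claim is Jensen's inequality.
\end{proof}

In Section~\ref{sec:opt} and Section~\ref{sec:unbounded}, the letters $c$ and $C$ denote positive constants that depend only on the task, and not on $M$, $K$, or the initial values. They may change from line to line.

\section{Greedy optimization under partial observability}\label{sec:opt}

\subsection{Single agent}

We define the \emph{ramp height} as
\[
L=\left\lceil\frac{M}{(H+1)K}\right\rceil-1,
\]
and we assume $L\geq1$. We also assume that some policy is suboptimal, and we write $q_2$ for the smallest failure probability above $q_*$. The \emph{frequency} of a set of trials is the limit of its share among the first $T$ trials.

\begin{theorem}[Optimization]\label{theo:single}
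For each episodic task there is a constant $C$ such that, for all $M$ and $K$ with $L\geq1$ and all initial values, greedy Value-Ramp almost surely satisfies the following.
\begin{enumerate}
\item The trials that use a suboptimal policy have frequency at most $CL(q_*/q_2)^L$.
\item If $q_*=0$ then eventually all trials succeed.
\item If the task is noisy then, for every policy $\pi$, the frequency of the trials that use $\pi$ is within a factor $C$ of $(q_*/q(\pi))^L$.
\end{enumerate}
\end{theorem}
\noindent We prove this in Section~\ref{sub:proof-opt}.

\begin{example}[No information in the successor]
Let $H=2$, $O_2=\{o_2\}$, and $A=\{a,b\}$. The trial fails with probability $1/10$ if the action at $o_1$ was $a$, and with probability $1/2$ if it was $b$. Both actions at $o_1$ have the same immediate reward and the same successor. So, they have the same value in every solution of a one-step Bellman equation on the observations. Still, greedy Value-Ramp takes $b$ at $o_1$ with frequency only $\Theta(5^{-L})$.
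\end{example}

\begin{remark}[Earlier guarantees]
The navigation theorem of \citet{ramp} allows cyclic state spaces, but it needs full observability and a strategy that obtains reward with certainty. A sure win is also learned by the valuation rule of \citet{jehiel}, which assigns the final payoff to all moves of a play. Under partial observability, \citet{perkins} obtains locally optimal policies from Monte Carlo returns. \citet{lu} obtain the global optimum by storing separate values for different sets of policy constraints.
\end{remark}

\begin{remark}[Speed]\label{rem:speed}
Our constants are exponential in the size of the task, and Theorem~\ref{theo:single} does not bound the time needed to approach the limiting frequencies. No learner is fast on all episodic tasks. If every layer is a singleton and a single hidden action sequence is better than all others, then finding it takes on the order of $|A|^H$ trials.
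\end{remark}

\subsection{Teams}

In a \emph{team task} there are $N$ agents, each with its own layers, start observation, and table. The observations and actions in a history are now $N$-tuples. Each agent sees only its own observations, its own actions, and the common reward. All agents run greedy Value-Ramp with the same $M$ and $K$, and they break ties independently.

Let $O$ be the disjoint union of the layers of all agents. A joint policy is again a function $\pi:O\to A$, and a history visits $o$ if $o$ is a component of one of its observations. The other definitions are unchanged. Every agent has its own token at stake.

\begin{theorem}[Teams]\label{theo:team}
Theorem~\ref{theo:single} also holds for each team task in which $q(\pi)<1$ for all joint policies $\pi$.
\end{theorem}
\noindent This too is proved in Section~\ref{sub:proof-opt}.

\begin{remark}[Coordination]
Decentralized rules that select a team optimum were designed by \citet{marden} and \citet{yongacoglu}. They use devices such as internal moods, aspiration levels, and synchronized exploration phases. In Theorem~\ref{theo:team}, each agent runs the single-agent rule unchanged.
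\end{remark}

\subsection{Proof of Theorem~\ref{theo:single} and Theorem~\ref{theo:team}}\label{sub:proof-opt}

We prove both theorems together. So, either $N=1$, or $q(\pi)<1$ for all $\pi$.

\subsubsection{Approach}

The configurations form a finite Markov chain, which almost surely enters a recurrent class $\cR$. We fix $\cR$ and consider only configurations in $\cR$. We call an observation \emph{exposed} if, for the policy $\pi$ of some configuration in $\cR$, it is visited by a history in $F(\pi)$. A token of value zero is \emph{blank}.

\begin{property}\label{prop:exposed}
Inside $\cR$, the following holds.
\begin{enumerate}
\item After every update, the action just used is still preferred.
\item The pointer of an exposed observation can change only when a blank token is written there. In that case the new pointer is uniform on $A$.
\item The pointers of the exposed observations determine $F(\pi)$, and hence $q(\pi)$.
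\end{enumerate}
\end{property}
\begin{proof}
The counts in Lemma~\ref{lem:parked} never increase, so they are constant on $\cR$. This gives the first claim, and shows that the multiset of parked values at each observation is constant on $\cR$.

Let $o$ be exposed, as witnessed by a configuration and a history $\omega\in F(\pi)$. By the first claim, there is a positive probability that $\omega$ occurs and fails any given number of times in a row, with all pointers kept. The same tokens then circulate along $\omega$ and lose $K$ in each move. Eventually a blank token is written at $o$. By the first claim, all parked values at $o$ are therefore zero. This gives the second claim.

Finally, suppose two policies occurring in $\cR$ agree on the exposed observations. A failing history of either policy visits only exposed observations, so it is also a failing history of the other.
\end{proof}

An \emph{epoch} is a maximal sequence of consecutive trials with the same exposed pointers. The failure probability is constant within an epoch. Let $w(q)=q^{-L}$ for $0<q<1$, and let $w(1)=L$. We need the following two properties, which are proved in Section~\ref{sub:frozen}.

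\begin{property}\label{prop:hold}
From each configuration with failure probability $q<1$, with probability at least $c$, the epoch lasts at least $q^{-L}$ more trials. For $q=0$ this means that it never ends.
\end{property}

\begin{property}\label{prop:turn}
Consider a configuration with policy $\pi$, an observation $o$ visited by a history in $F(\pi)$, and an action $a\neq\pi(o)$. With probability at least $c$, the epoch ends within $Cw(q(\pi))$ trials, and the only change of an exposed pointer is that $\pi(o)$ becomes $a$.
\end{property}

\subsubsection{From epochs to frequencies}

Fix a target policy $\sigma$. If $F(\pi)\not\subseteq F(\sigma)$ then some history in $F(\pi)$ visits an observation $o$ with $\pi(o)\neq\sigma(o)$. Property~\ref{prop:turn} lets us correct this pointer without changing another exposed pointer. At most $|O|$ corrections are needed. Hence:
\begin{equation}\label{eq:steer}
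\parbox{0.85\textwidth}{from every configuration, with probability at least $c$, one of the first $|O|+1$ epochs satisfies $F(\pi)\subseteq F(\sigma)$.}
\end{equation}

Suppose $q_*=0$. By~\eqref{eq:steer}, some configuration in $\cR$ has failure probability zero. By Property~\ref{prop:hold}, its epoch is infinite with positive probability. But the chain almost surely visits all of $\cR$. So, all of $\cR$ has failure probability zero. This proves the theorems in this case.

Now suppose $q_*>0$. By repeatedly applying Property~\ref{prop:turn}, an epoch with failure probability $q$ has expected length at most $Cw(q)$. If $q<1$ then its expected length is at least $cq^{-L}$, by Property~\ref{prop:hold}.

The first configurations of successive epochs form a finite Markov chain. Let $e(x)$ be the expected length of an epoch that starts at $x$. By the ergodic theorem for Markov renewal processes, this chain almost surely has a stationary distribution $\nu$ such that the trials of the epochs starting at $x$ have frequency
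\begin{equation}\label{eq:freq}
\frac{\nu(x)e(x)}{\sum_y\nu(y)e(y)}.
\end{equation}
By stationarity and~\eqref{eq:steer}, for each $\sigma$, the configurations with $F(\pi)\subseteq F(\sigma)$ have $\nu$-measure at least $c$. Taking $\sigma$ optimal, the denominator of~\eqref{eq:freq} is at least $cq_*^{-L}$. The suboptimal configurations contribute at most $C\max(q_2^{-L},L)\leq CLq_2^{-L}$ to the numerator. This gives the first claim of the theorems.

On a noisy task, the denominator is also at most $Cq_*^{-L}$. Moreover, $F(\pi)\subseteq F(\sigma)$ now means that $\pi$ is equivalent to $\sigma$. So, the configurations that use $\sigma$ contribute between $cq(\sigma)^{-L}$ and $Cq(\sigma)^{-L}$ to the numerator. This gives the third claim.

\subsubsection{The frozen run}\label{sub:frozen}

In the \emph{frozen run} we impose that exposed pointers are always kept. By Property~\ref{prop:exposed}, this run stays in $\cR$ and has a constant failure probability $q$. An outcome is imposed only when a blank token is written, and its true probability is $1/|A|$. Let $Z_t$ count the imposed outcomes in the first $t$ trials. Expectations below refer to the frozen run.

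At its $j$-th stake, a fresh token has value $\clamp{M-j(H+1)K}$. So, it cannot be blank before it has survived $L$ stakes. Likewise, any token is blank at its $(L+2)$-th stake, wherever we start counting.

Suppose $q<1$. Every token is written at most $H$ times before its next stake, and it survives each stake with probability $q$. So, its expected number of future writes is at most $H/(1-q)$. There are $m$ tokens at the start. Each trial creates at most $N$ tokens, and each of these survives $L$ stakes with probability at most $q^L$. Hence, for every stopping time $\tau$,
\begin{equation}\label{eq:Z}
\E Z_\tau\leq\frac{H}{1-q}\left(m+Nq^L\,\E\tau\right).
\end{equation}

\paragraph*{Proof of Property~\ref{prop:hold}}
If $q>0$, take $\tau=\lceil q^{-L}\rceil$. Then~\eqref{eq:Z} is at most $C$, and Lemma~\ref{lem:impose} applies. If $q=0$ then the same bound holds for every constant $\tau$, and we let $\tau\to\infty$. \qed

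\paragraph*{Proof of Property~\ref{prop:turn}}
Note that $q>0$. Consider the agent that owns $o$. Let $\tau$ be the number of trials before the first one in which this agent's token at stake is blank on arrival at $o_0$. This is a stopping time, because that value is determined before the trial. Lemma~\ref{lem:wait}, applied to the tokens of this agent with $j=L+1$, gives $\E\tau\leq Cw(q)$.

We claim that $\E Z_\tau\leq C$. For $q<1$ this follows from~\eqref{eq:Z}. For $q=1$ we have $N=1$. Before $\tau$, no blank token is at stake. So, at most $m$ tokens have been blank, and each was written at most $H$ times while blank.

By Markov's inequality, the frozen run satisfies both $\tau\leq Cw(q)$ and $Z_\tau\leq C$ with probability at least $1/3$. By Lemma~\ref{lem:impose}, with probability at least $c$, the real run reaches such a trial within $Cw(q)$ trials and within the same epoch.

Let $\omega\in F(\pi)$ visit $o$, in layer $h$. With probability at least $c$, the next $H-h+1$ trials all follow $\omega$ and fail, and all pointer draws other than the last draw at $o$ keep the old pointer. The blank token is then written in layers $H,H-1,\ldots,h$ in turn, arriving at $o$ in the last of these trials. The draw at $o$ gives $a$ with probability $1/|A|$. \qed

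\section{Unbounded ramps and discounting}\label{sec:unbounded}

\subsection{Optimality with frequency one}

Theorem~\ref{theo:single} leaves a small error that depends on $M$. We now remove the floor. A rewarded transition sets $V(o,a):=M-K$, and every other transition sets $V(o,a):=V[o']-K$. The initial values may be any real numbers.

For any $\gamma\in(0,1)$, the increasing substitution $Q=\gamma^{(M-K-V)/K}$ turns this rule into
\begin{equation}\label{eq:Q}
Q(o,a):=\begin{cases}1&\text{on a rewarded transition,}\\ \gamma\max_{a'}Q(o',a')&\text{otherwise.}\end{cases}
\end{equation}
This is discounted Q-learning with learning rate one and positive initial values, where success is terminal and failure leads back to the start. The agent remains greedy.

\begin{theorem}[Frequency one]\label{theo:unbounded}
Consider a single agent that uses~\eqref{eq:Q} on a noisy episodic task, with any positive initial values. Let $n_T(\pi)$ be the number of trials among the first $T$ that use $\pi$. Almost surely, for every policy $\pi$ and all sufficiently large $T$,
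\[
T^{\beta(\pi)}(\log T)^{-C}\;\leq\;n_T(\pi)\;\leq\;T^{\beta(\pi)}(\log T)^{C},
\qquad\text{where }\beta(\pi)=\frac{\log q(\pi)}{\log q_*}.
\]
In particular, the trials that use an optimal policy have frequency one.
\end{theorem}
\noindent The last claim follows because $\beta(\pi)<1$ for suboptimal $\pi$. We prove the bounds in Section~\ref{sub:proof-unbounded}.

\begin{remark}[Self-made schedule]
The parked tokens take over the role of the floor. They sink over time, and after $T$ trials the effective ramp height is about $\log T/\log(1/q_*)$. So, the agent becomes more patient at a rate adapted to $q_*$, without knowing $q_*$.
\end{remark}

\subsection{Proof of Theorem~\ref{theo:unbounded}}\label{sub:proof-unbounded}

\subsubsection{Approach}

The configurations no longer form a finite chain. The main difficulty is that the parked tokens of different observations may sink to very different depths. We show that they line up often enough, in favor of any given policy.

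Fix $\eta>0$ with $\eta\leq f(\omega)\leq1-\eta$ for all $\omega$. The \emph{age} of a token with value $v$ in layer $h$ is
\[
\frac{M-v-(H-h+1)K}{(H+1)K}.
\]
A fresh token has age zero. Moving to the previous layer preserves the age, and surviving a stake adds one. Only initial tokens can have a non-integer age. At each observation, the active token is a youngest one.

A configuration is \emph{clean} if all reachable observations have an active token of age zero. Its \emph{level} $\ell\geq0$ is the smallest parked age at a reachable observation, rounded up to an integer. From the first clean configuration on, we cut the run into \emph{rounds}. A round starts at a clean configuration, from which it takes its level and policy, and it has two phases:
\begin{itemize}
\item the \emph{quiet phase} consists of the trials before the first one whose token at stake has age at least $\ell-1$;
\item the \emph{busy phase} starts with that trial and ends at the next clean configuration.
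\end{itemize}
The quiet phase is empty if $\ell\leq1$. It writes only tokens of age at most $\ell-1$. These are strictly younger than the parked tokens they meet, so the policy does not change during the quiet phase.

\begin{property}\label{prop:rounds}
The following holds from any configuration.
\begin{enumerate}
\item The expected number of trials until the next clean configuration is at most $C$.
\item A quiet phase with level $\ell$ and failure probability $q$ has expected length at most $Cq^{-\ell}$. If $\ell\geq2$, its length is at least $\lfloor q^{1-\ell}/2\rfloor$ with probability at least $1/2$.
\item For each $\ell$, the expected number of rounds of level $\ell$ is at most $C$.
\end{enumerate}
\proofapp{app:rounds}
\end{property}

Let $S_k$ be the first time at which some token has age above $k-2$. By Property~\ref{prop:rounds}, there are infinitely many rounds and their levels tend to infinity. So, $S_k$ is almost surely finite. We consider only those $k\geq2$ for which all initial ages are at most $k-2$. At time $S_k$, all ages are then at most $k-1$.

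\begin{property}\label{prop:align}
For every policy $\sigma$, given the run up to $S_k$, with probability at least $c$ a round of level $k$ that uses $\sigma$ starts between $S_k$ and $S_{k+2}$.
\end{property}

We prove Property~\ref{prop:align} in Section~\ref{sub:align}. First we derive the theorem.

\subsubsection{Counting trials}

Fix $\pi$ and abbreviate $q=q(\pi)$. Given $T$, choose $k$ with $S_k\leq T<S_{k+1}$.

All rounds started by time $T$ have level at most $k$. By Property~\ref{prop:rounds}, the expected number of trials that use $\pi$ in rounds of level at most $k$ is at most
\[
\sum_{\ell\leq k}C(q^{-\ell}+1)\leq Cq^{-k}.
\]
There are finitely many trials before the first round. By Markov's inequality and the Borel--Cantelli lemma, almost surely $n_T(\pi)\leq k^3q^{-k}$ for large $k$.

A quiet phase of level $j$ creates no age above $j-1$. So, by Property~\ref{prop:align} and Property~\ref{prop:rounds}, with conditional probability at least $c$, at least $\lfloor q^{1-j}/2\rfloor$ trials between $S_j$ and $S_{j+2}$ use $\pi$. For a large enough $C$, the probability that this fails for all even $j$ in $[k-C\log k,\,k-2]$ is at most $k^{-2}$. Hence, almost surely, for large $k$,
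\begin{equation}\label{eq:count}
k^{-C}q^{-k}\leq n_T(\pi)\leq k^{C}q^{-k}.
\end{equation}
Summing over the equivalence classes of policies gives $k^{-C}q_*^{-k}\leq T\leq k^Cq_*^{-k}$. So, $k=\log T/\log(1/q_*)+O(\log\log T)$. Substituting this into~\eqref{eq:count} proves the theorem.

\subsubsection{Lining up the parked tokens}\label{sub:align}

We prove Property~\ref{prop:align} with Lemma~\ref{lem:impose}. Call an observation $o$ \emph{settled} if its pointer is $\sigma(o)$ and all its parked tokens have age $k$. Starting at $S_k$, we impose two kinds of outcome:
\begin{itemize}
\item if the token at stake has age $k$ or a non-integer age, the trial succeeds;
\item if a token of age $k$ is written at a settled observation, the pointer is kept.
\end{itemize}
Each imposed outcome has true probability at least $\min(\eta,1/|A|)$. In the modified run, all ages are at most $k$, all non-integer ages are below $k-1$, and settled observations stay settled. Let $\tau$ be the start of the first round of level $k$ that uses $\sigma$.

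\begin{property}\label{prop:modified}
The first two claims of Property~\ref{prop:rounds} hold in the modified run. Moreover, for each $\ell\leq k$, the expected number of rounds of level $\ell$ between $S_k$ and $\tau$ is at most $C$. \proofapp{app:modified}
\end{property}

In particular, $\tau$ is almost surely finite. It remains to bound the expected number of imposed outcomes before $\tau$, independently of $k$. The tokens of non-integer age account for at most $m$ of them. Each token that reaches age $k$ accounts for at most $H+1$. So, we count the tokens that reach age $k$.

First, consider the tokens that exist at $S_k$ or are created before the next round starts. If $S_k$ falls inside a quiet phase, the tokens destroyed in that phase do not reach age $k$, and $m$ tokens remain at its end. After that, the expected number of trials until the next round is at most $C$. So, these tokens contribute at most $C$.

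Next, consider the tokens created in a round of level $\ell$. Those destroyed in its quiet phase do not reach age $k$. At most $m$ of them outlive the quiet phase, and at that moment their age is at most $\ell$. The busy phase creates at most $C$ more in expectation, with age zero. Each of these tokens later reaches age $k$ with conditional probability at most $(1-\eta)^{k-\ell}$.

By Property~\ref{prop:modified}, the expected number of tokens that reach age $k$ before $\tau$ is therefore at most
\[
C+\sum_{\ell\leq k}C(1-\eta)^{k-\ell}\leq C.
\]
By Lemma~\ref{lem:impose}, the real run produces all imposed outcomes up to $\tau$ with probability at least $c$. In that event no age exceeds $k$, so $\tau<S_{k+2}$. \qed

\section{Smaller learning rates}\label{sec:rate}

\subsection{Averaging destroys the guarantee}

One might expect that averaging makes the agent more reliable. For $\alpha\in(0,1]$, consider the greedy agent with real values and with the update
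\begin{equation}\label{eq:alpha}
V(o,a):=\clamp{V(o,a)+\alpha\big(\max(V[o'],r)-K-V[o]\big)}.
\end{equation}
For $\alpha=1$ this is~\eqref{eq:rule}.

\begin{theorem}[Only rate one]\label{theo:rate}
For each $\alpha\in(0,1)$ there is a noisy, fully observable episodic task with $H=2$ such that the following holds. With $K=1$ and initial values zero, almost surely, the upper limit of the fraction of optimal trials under~\eqref{eq:alpha} is $O(e^{-M/\alpha})$ as $M\to\infty$.
\end{theorem}

\subsection{Proof of Theorem~\ref{theo:rate}}

\subsubsection{Proof intuition}

With $\alpha=1$, one unlucky token is enough to dislodge a policy. With $\alpha<1$, a low value is diluted by the values it meets. A policy that visits many observations is then hard to dislodge, even if it fails often.

\subsubsection{The task}

Let $A=\{a,b\}$ and $O_2=\{y_0,y_1,\ldots,y_W\}$, where $W$ is chosen below. At $o_1$, action $a$ leads to $y_0$, and action $b$ leads to a uniformly random one of $y_1,\ldots,y_W$. Whatever the second action is, the trial fails with probability $1/3$ at $y_0$ and with probability $1/2$ elsewhere. So, $a$ is optimal.

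All parked values stay zero. Let $J_0$, $J_1$, and $Y_i$ be the \emph{deficits} $M-V[\cdot]$ of $o_0$, $o_1$, and $y_i$. Writing $Y$ for the deficit of the visited $y_i$, a trial computes
\begin{equation}\label{eq:deficit}
\begin{aligned}
J_0'&=\min\big(M,\,(1-\alpha)J_0+\alpha(1+J_1)\big),\\
J_1'&=\min\big(M,\,(1-\alpha)J_1+\alpha(1+Y)\big),\\
Y'&=\min\big(M,\,(1-\alpha)Y+\alpha(1+z)\big),
\end{aligned}
\end{equation}
where $z=J_0'$ on failure and $z=0$ on success. The pointer of $o_1$ can change only when $J_1'=M$, and then it changes with probability $1/2$. We compare the stretches of trials with action $a$ and with action $b$.

\paragraph*{Stretches of $a$}
Each failure raises $\min(J_0,J_1,Y_0)$ by at least $\alpha$, until it equals $M$. So, $n=\lceil M/\alpha\rceil$ failures in a row give a chance of at least $1/2$ to end the stretch. The length of a stretch therefore has a geometric tail. Its conditional mean is at most $2n3^n$, which is at most $e^{2M/\alpha}$ for large $M$.

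\paragraph*{Stretches of $b$}
Let $\lambda=6/\alpha$ and
\[
u=\Big((1-\alpha)J_0^2+J_1^2+\sum_{i=1}^WY_i^2\Big)^{1/2}.
\]
We choose $W$ by the following property.

\begin{property}\label{prop:drift}
There are $W$ and $B$, depending only on $\alpha$, such that in every trial with action $b$, the new value $u'$ satisfies $\E[e^{\lambda u'}\mid\text{past}]\leq e^{\lambda u}+B$. \proofapp{app:drift}
\end{property}

Suppose the first trials of a stretch all succeed, visit $y_1,\ldots,y_W$ cyclically, and keep the pointer of $o_1$. By~\eqref{eq:deficit}, the $Y_i$, and then $J_1$ and $J_0$, shrink geometrically up to an additive constant. For large $M$, we thus reach $u\leq M/2$ after a number of trials that is independent of $M$. This happens with probability at least some $c_\alpha>0$.

From there, by Property~\ref{prop:drift} and optional stopping, the probability of reaching $u\geq M$ within $t$ trials is at most $(e^{\lambda M/2}+Bt)e^{-\lambda M}$. For $t=\lceil e^{\lambda M/2}\rceil$ and large $M$, this is below $1/2$. The stretch cannot end while $u<M$, because $J_1\leq u$. So, each stretch of $b$ has length at least $e^{3M/\alpha}$ with conditional probability at least $c_\alpha/2$.

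The two kinds of stretch alternate. If a stretch of $b$ is infinite then we are done. Otherwise, by the strong law for martingale differences with bounded variances, the upper limit of the fraction of trials with action $a$ is at most $(2/c_\alpha)\,e^{2M/\alpha}e^{-3M/\alpha}$. \qed

\section{Conclusion and further work}\label{sec:conclusion}

Greedy Value-Ramp stores no estimate of a probability, yet the time it stays with a policy measures how often that policy fails. This suffices for global optimization on episodic tasks. We mention three open directions.

\paragraph*{Trials without a clock}
We used that all trials have the same length and that an observation determines its layer. In general navigation problems, tokens follow routes of different lengths, and they can be trapped in cycles. It is open which quantity the agent optimizes there.

\paragraph*{Unbounded ramps}
Theorem~\ref{theo:unbounded} is proved for one agent on a noisy task. We do not know whether it extends to teams, or whether optimality with frequency one holds without noise.

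\paragraph*{Speed}
Remark~\ref{rem:speed} rules out fast learning in general. It would be useful to identify fully observable tasks on which the frequencies of Theorem~\ref{theo:single} are approached quickly.

\appendix
\section*{Appendix}

\section{Proof details of Theorem~\ref{theo:unbounded}}

\subsection{Proof of Property~\ref{prop:rounds}}\label{app:rounds}

\paragraph*{First claim}
If the configuration is not clean then some reachable observation has an active token of nonzero age. With probability at least $c$, the next trial visits that observation and succeeds. Such a trial strictly lowers the sum of the layer indices of all tokens of nonzero age. This sum is at most $mH$. So, from any configuration, we reach a clean one within $mH$ trials with probability at least $c$. The claim follows by repetition.

\paragraph*{Second claim}
Let $\ell\geq2$; otherwise the quiet phase is empty. Every token that is at stake in the quiet phase started with age zero, and it survives at most $\ell-1$ stakes in this phase. Lemma~\ref{lem:wait} gives the upper bound.

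For the lower bound, at most $t$ different tokens are at stake in the first $t$ trials. Each survives $\ell-1$ stakes within the phase with probability at most $q^{\ell-1}$. So, the length is below $t$ with probability at most $tq^{\ell-1}$. Take $t=\lfloor q^{1-\ell}/2\rfloor$.

\paragraph*{Third claim}
Let $\Phi$ be the number of parked tokens with age below $\ell$, plus the number with age below $\ell+1$. We have $0\leq\Phi\leq2m$, and $\Phi$ never increases, by Lemma~\ref{lem:parked}. It suffices to show that each round of level $\ell$ lowers $\Phi$ with conditional probability at least $c$.

Let $j=\max(\ell-1,0)$. At the start of the busy phase, the token at stake has age $j$; we \emph{mark} this token. At reachable observations, all active ages are at most $j$ and all parked ages are at least $j$. By definition of the level, some reachable observation $o$ has a parked age of at most $\ell$. Let $\omega$ be a history of the current policy that visits $o$.

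Consider the following scenario. The trials follow $\omega$, they fail exactly when the marked token is at stake, and every pointer is kept as long as its action is preferred. The other tokens written along $\omega$ have age at most $j$, so they never force a pointer to change. The marked token travels back along $\omega$ with age $j+1$, and, if necessary, once more with age $j+2$. At the latest when it arrives at $o$ with age $\ell+1$, it meets a strictly younger parked token. At the first such meeting its age is $\ell$ or $\ell+1$, so $\Phi$ decreases by Lemma~\ref{lem:parked}.

Until then, the marked token is active at a reachable observation and has positive age, so the round has not ended. The scenario takes at most $2H$ trials. Since the task is noisy, it has probability at least $c$. \qed

\subsection{Proof of Property~\ref{prop:modified}}\label{app:modified}

The proof of the first claim in Appendix~\ref{app:rounds} uses only successful trials and allows any pointer draws. No outcome is imposed during a quiet phase. So, the first two claims carry over.

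Let $\ell\leq k-1$. In the scenario of the third claim, the marked token has an integer age of at most $k-1$ whenever it is at stake. Apart from its failures, the scenario asks only for successes and kept pointers. It therefore agrees with all imposed outcomes, and the bound on the number of rounds carries over.

Now consider a round of level $k$ before $\tau$. All parked tokens at reachable observations have an age in $(k-1,k]$, and hence age exactly $k$. The round does not use $\sigma$, so some reachable observation $o$ has a pointer other than $\sigma(o)$. Apply the same scenario, with a history through $o$. The marked token arrives at $o$ with age $k$. All actions at $o$ are then preferred, and the pointer becomes $\sigma(o)$ with probability $1/|A|$. So, each such round settles a new observation with conditional probability at least $c$. This can happen at most $|O|$ times. \qed

\section{Proof details of Theorem~\ref{theo:rate}}

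\subsection{Proof of Property~\ref{prop:drift}}\label{app:drift}

Let $\kappa=\alpha(1-\alpha)$. For the visited observation, with deficit $Y$, write
\[
x=\max(J_0,J_1,Y),\qquad d=(J_0-J_1)^2+(J_1-Y)^2.
\]
First consider~\eqref{eq:deficit} without the minimum and without the additive ones. Apply the identity
\[
((1-\alpha)v+\alpha v')^2=(1-\alpha)v^2+\alpha v'^2-\kappa(v-v')^2
\]
to the three lines and add them. Using $z^2\leq J_0'^2$, we get
\[
u'^2-u^2\leq-\kappa\big(d+(Y-z)^2\big).
\]
On success, $z=0$ and $d+Y^2\geq x^2/3$. The three new deficits are at most $x$. Restoring the ones raises each of them by at most $2$, and the minimum only lowers them. Hence,
\begin{equation}\label{eq:square}
u'^2-u^2\leq
\begin{cases}
12(x+1)-\kappa d&\text{always,}\\
12(x+1)-\kappa x^2/3&\text{on success.}
\end{cases}
\end{equation}
We also have $u'-u\leq(u'^2-u^2)/(2u)$ and $x\leq u/\sqrt{1-\alpha}$. So, for $u\geq1$,
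\[
u'-u\leq D:=6\big(1+(1-\alpha)^{-1/2}\big).
\]

Put $\delta=1/(24\lambda)$ and $W=\lceil32e^{\lambda D}/\delta^2\rceil$. Let $g_i$ be the expectation of $e^{\lambda(u'-u)}$ given that the trial visits $y_i$. We show that the average of $g_1,\ldots,g_W$ is at most $1$ when $u$ exceeds a threshold that depends only on $\alpha$. This suffices, because below the threshold $u'$ is bounded by~\eqref{eq:square}. Asymptotic notation below refers to $u\to\infty$, uniformly in $M$ and in the deficits.

\paragraph*{First case}
Suppose $\max(J_0,J_1)>\delta u/2$. At most $16/\delta^2$ indices have $Y_i>\delta u/4$, and they satisfy $g_i\leq e^{\lambda D}$. For all other indices, $d\geq\delta^2u^2/32$, so $g_i=o(1)$. The average is at most $1/2+o(1)$.

\paragraph*{Second case}
Suppose $\max(J_0,J_1)\leq\delta u/2$. If $Y_i>\delta u$ then $d\geq\delta^2u^2/4$, so $g_i=o(1)$. Otherwise $x\leq\delta u$. Since the trial succeeds with probability $1/2$, inequality~\eqref{eq:square} gives
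\[
g_i\leq\tfrac12e^{s}(1+e^{-t}),\qquad s=\frac{6\lambda(x+1)}{u},\qquad t=\frac{\kappa\lambda x^2}{6u},
\]
where $s\leq1/2$ for large $u$. If $t\geq4s$ then
\[
g_i\leq e^{-s}\cosh(2s)\leq e^{-s+2s^2}\leq1.
\]
If $t<4s$ then $\kappa x^2<144(x+1)$, so $x$ is bounded and $g_i\leq1+O(1/u)$.

Finally, take the index with the largest $Y_i$. It has $x\geq u/\sqrt{W+2}$, so $t\to\infty$ and $g_i\leq\sqrt e/2+o(1)<0.9$. The average is therefore at most $1-0.1/W+O(1/u)$, which is below $1$ for large $u$. \qed

\end{document}
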